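\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{bm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{problem}{\textbf{Problem}}
\newtheorem{definition}{\rm\textbf{Definition}}
\newtheorem{theorem}{\rm\textbf{Theorem}}
\newtheorem{lemma}{\rm\textbf{Lemma}}
\newtheorem{assump}{\rm\textbf{Assumption}}
\newtheorem{remark}{\rm\textbf{Remark}}

\begin{document}

\title{{\LARGE \textbf{Nonsingular High Order Control Lyapunov-Barrier Functions:\\ A Priori Convergence Times and a Parity Dichotomy}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High Order Control Lyapunov-Barrier Functions (HOCLBFs) use nested fractional powers to bring an affine control system into a safe set in finite time. Their time bound depends on states that are not known in advance, and their constraint is singular for relative degree $m\ge2$. In this paper, we replace it with a continuous, time-invariant constraint that coincides with a given High Order Control Barrier Function (HOCBF) constraint on its safe set. If the class $\mathcal K$ functions are linearly bounded, every trajectory satisfying the new constraint enters this set by a chosen deadline, for any $m$ and any initial state. If they are locally Lipschitz and bounded controls leave a positive margin in the HOCBF inequality, a saturated version stays feasible and comes within an arbitrarily small constant of the minimum time allowed by that margin. We also prove a parity dichotomy for chains of $m$ integrators and Lipschitz lower bounds on the control that permit rest on the boundary. For even $m$ and unbounded controls, a single piecewise linear bound permanently removes any initial violation in fixed time. For odd $m$, no such bound can even force the boundary to be reached. We apply the results to Signal Temporal Logic (STL) specifications.
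\end{abstract}

\section{Introduction}
\label{sec:intro}

Control Barrier Functions (CBFs) turn a state constraint into an inequality that is affine in the control, so that safety can be enforced by a quadratic program (QP) \cite{Ames2017}. Exponential CBFs \cite{Nguyen2016} and High Order CBFs (HOCBFs) \cite{Xiao2022} do this for constraints of any relative degree $m$. With extended class $\mathcal K$ functions, they also attract states that start outside the safe set, but in general only asymptotically \cite{Tan2021}. This is not enough for Signal Temporal Logic (STL) specifications, which contain deadlines \cite{Lindemann2019}. For $m=1$, deadlines can be met with finite-time \cite{Li2018} or fixed-time \cite{Garg2020} conditions.

Xiao, Belta and Cassandras \cite{Xiao2021} introduced High Order Control Lyapunov-Barrier Functions (HOCLBFs) to obtain finite-time convergence for any $m$. Their time bound involves intermediate states that depend on the controller, as was pointed out in \cite{Janani2025}. Their construction also differentiates fractional powers, which makes the constraint singular, and it needs a switching rule to avoid chattering.

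Other approaches give up either time invariance, independence of the initial state, or the original constraint. The authors of \cite{Li2026} tighten the constraint by a constant and prove feasibility under control bounds for $m=1$, leaving $m>1$ to future work. Time-varying barriers built from the initial state are used in \cite{Chen2026}, \cite{Gadginmath2026}, and gains that diverge at the deadline in \cite{Abel2024}, \cite{Huang2024}. In \cite{Janani2025}, the repeated pole of an exponential CBF is computed from the initial state. This pole may be unstable, in which case the constraint is changed on arrival. The same paper observes that a suitable pole exists for even $m$ but need not exist for odd $m$. The homogeneous safety filters of \cite{Polyakov2022} address a different question, namely how soon an initially safe system may reach the boundary.

In this paper, we keep an ordinary HOCBF and add to its inequality one continuous term that vanishes on its safe set and is never differentiated. The resulting constraint does not depend on time or on the initial state. We improve the convergence theorem of \cite{Xiao2021} as follows.
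\begin{itemize}
\item For any $m$ and linearly bounded class $\mathcal K$ functions, all trajectories satisfying the constraint converge within an explicit time, which can be made arbitrarily small uniformly in the initial state. For locally Lipschitz class $\mathcal K$ functions and a control margin $M$, a saturated version is feasible and exceeds the minimum time allowed by $M$ by an arbitrarily small constant (Thms. \ref{thm:main}, \ref{thm:feas}).
\item For identical linear class $\mathcal K$ functions, the time needed after the highest-order barrier function becomes non-negative is the best possible for the given Lipschitz constant: exactly for $m=2$, and within a factor $1+O(m^{-1/2})$ in general (Thm. \ref{thm:sharp}).
\item For the same functions, even $m$ and no saturation, a Lipschitz constraint suffices to remove any initial violation permanently in fixed time (Thm. \ref{thm:even}). For an odd number of integrators, no Lipschitz lower bound on the control that permits rest on the boundary forces even finite-time arrival (Thm. \ref{thm:odd}).
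\end{itemize}
Thus, the parity effect noticed in \cite{Janani2025} is not particular to that method. It is related to the classical distinction between even and odd orders in oscillation theory (Property A and Kneser solutions \cite{Kiguradze1993}), which motivated our last two theorems.

\section{Preliminaries}
\label{sec:pre}

A continuous, strictly increasing function that vanishes at $0$ is of class $\mathcal K$ if it is defined on $[0,\infty)$, and of extended class $\mathcal K$ if it is defined on $\mathbb R$. We write $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$. Summation indices start at $0$ unless stated otherwise.

We study the system
\begin{equation}\label{eqn:affine}
\dot{\bm x}=f(\bm x)+g(\bm x)\bm u,\qquad \bm x\in\mathbb R^n,\ \bm u\in U,
\end{equation}
where $U\subseteq\mathbb R^d$ is closed and convex. A \emph{trajectory} is a locally absolutely continuous solution on $[0,\infty)$ for a measurable, locally bounded control with values in $U$. Relations that involve the control are meant for almost all times.

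\subsection{High Order Barrier Functions}

Let $b(\bm x)\ge0$ be a constraint of relative degree $m$, so that $\bm u$ first appears in the $m^{th}$ time derivative of $b$. Let $\beta_i$ be an extended class $\mathcal K$ function with $m-i$ continuous derivatives, and set
\begin{equation}\label{eqn:psi}
\psi_0=b,\quad \psi_i=\dot\psi_{i-1}+\beta_i(\psi_{i-1}),\quad 1\le i\le m.
\end{equation}
We take $f,g,b$ smooth enough that $\psi_0,\dots,\psi_{m-1}$ are continuously differentiable functions of $\bm x$. The function $\psi_m(\bm x,\bm u)$ is continuous and affine in $\bm u$. Define
\[
C=\{\bm x:\psi_i(\bm x)\ge0,\ 0\le i<m\}.
\]

\begin{definition}
({\it HOCBF} \cite{Xiao2022}) The function $b$ is a HOCBF if, at each $\bm x\in C$, some $\bm u\in U$ satisfies $\psi_m(\bm x,\bm u)\ge0$.
\end{definition}

We will repeatedly use the following standard comparison.

\begin{lemma}\label{lem:comp}
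Let $\gamma$ be nondecreasing, and let $y,z$ be absolutely continuous on $[a,a']$. If $y(a)\ge z(a)$ and $y'+\gamma(y)\ge z'+\gamma(z)$ almost everywhere, then $y\ge z$.
\end{lemma}
\begin{proof}
On any interval where $z>y$, we have $(z-y)'\le\gamma(y)-\gamma(z)\le0$. Hence $z-y$ cannot become positive.
\end{proof}

Taking $z=0$ shows that $\{\psi_{m-1}\ge0\}$ and $C$ are forward invariant along any trajectory with $\psi_m\ge0$.

A {\it Class 1} HOCLBF \cite{Xiao2021} uses (\ref{eqn:psi}) with $\beta_i(s)=p_i\,\mathrm{sign}(s)|s|^{q_i}$, where $p_i>0$ and $q_1,\dots,q_{m_0}\in(0,1)$ for an index $m_0\ge1$ determined by $\bm x(0)$. It requires $\psi_m\ge0$ to be feasible at every state. The result that we improve, and do not use, is the following.

\begin{theorem}\label{thm:old}
(\cite[Thm. 3]{Xiao2021}) For a {\it Class 1} HOCLBF with $b(\bm x(0))<0$, a trajectory with $\psi_m\ge0$ reaches $C$ no later than
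\[
\sum_{i=1}^{m_0}\frac{|\psi_{i-1}(\bm x(t_i))|^{1-q_i}}{p_i(1-q_i)},
\]
where $t_i$ is the first time at which $\psi_i,\dots,\psi_m$ are all non-negative.
\end{theorem}

\subsection{Signal Temporal Logic (STL)}

We need two atomic formulae of STL \cite{Maler2004}. A trajectory satisfies $\mathcal G_{[t_a,t_b]}(b\ge0)$ if $b(\bm x(t))\ge0$ for all $t\in[t_a,t_b]$. It satisfies $\mathcal F_{[t_a,t_b]}(b\ge0)$ if this holds for some $t\in[t_a,t_b]$.

\textbf{Example:} The simplest system of relative degree $m$ is the chain of integrators
\begin{equation}\label{eqn:chain}
b^{(m)}=u,\qquad \bm x=(b,\dot b,\dots,b^{(m-1)}).
\end{equation}
At $\bm x=0$ with $u=0$, it rests on the boundary of the constraint. Every HOCBF permits this behavior, whereas a constraint tightened by a constant does not.

\section{Problem Formulation and Approach}
\label{sec:prob}

\begin{problem}\label{prob:main}
Given a HOCBF, find a continuous function $\rho(\bm x)\ge0$ that vanishes on $C$, and a time $T$ that can be computed in advance, such that every trajectory with $\psi_m\ge\rho$ satisfies $b(\bm x(t))\ge0$ for all $t\ge T$.
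\end{problem}

The guarantee must cover every such trajectory because the QP selects the control according to its cost and its other constraints.

Our approach has two stages. First, a non-Lipschitz term makes $\psi_{m-1}$ non-negative. Second, a Lipschitz term keeps increasing $\psi_{m-1}$ in proportion to the remaining violations. This creates a positive reserve, which propagates down the chain (\ref{eqn:psi}) and cancels them. Since the reserve is proportional to the violations, the duration of the second stage can be bounded independently of their size. For even $m$, we will show that the non-Lipschitz term can be dropped when $b(\bm x(0))<0$.

\section{Nonsingular High Order Control Lyapunov-Barrier Functions}
\label{sec:main}

\textbf{Example revisited:} For system (\ref{eqn:chain}) with $m\ge2$ and bounded controls, the feasibility hypothesis of Thm. \ref{thm:old} cannot hold. The cause is a singularity of the kind known from terminal sliding mode control \cite{Feng2002}.

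\begin{lemma}\label{lem:sing}
Consider (\ref{eqn:chain}) with $m\ge2$, bounded $U$ and $\beta_i(s)=p_i\,\mathrm{sign}(s)|s|^{q_i}$, where $p_i,q_i>0$ and $q_1<1$. Every neighborhood of $0$ contains a state with $b<0$ at which $\psi_m<0$ for all $u\in U$.
\end{lemma}
\begin{proof}
Take $b<0$, $b^{(m-1)}=-\delta<0$, and all intermediate derivatives equal to zero. By induction on $i\le m-2$, we have $\psi_i<0$, the time derivatives of $\psi_i$ of orders $1,\dots,m-2-i$ vanish, and
\[
\psi_i^{(m-1-i)}=-\delta,\qquad
\psi_i^{(m-i)}=u-\delta\sum_{j=1}^{i}\beta_j'(\psi_{j-1}).
\]
Hence $\psi_{m-1}<0$ and
\[
\psi_m=u-\delta\sum_{j=1}^{m-1}\beta_j'(\psi_{j-1})+\beta_m(\psi_{m-1})
\le u-\delta\beta_1'(b).
\]
For fixed $\delta$, this tends to $-\infty$ as $b\uparrow0$, uniformly in $u\in U$.
\end{proof}

\subsection{Two Classes of Nonsingular HOCLBFs}

We return to the differentiable functions in (\ref{eqn:psi}). Given a gain $k>0$, we measure the violation by
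\begin{equation}\label{eqn:V}
V(\bm x)=\max_{0\le i<m}k^{m-i}\psi_i(\bm x)^-,
\end{equation}
which vanishes exactly on $C$.

\begin{definition}\label{def:new}
({\it Nonsingular HOCLBF constraint}) For a saturation level $M\in(0,\infty]$, this is the inequality
\begin{equation}\label{eqn:new}
\psi_m(\bm x,\bm u)\ge\min\big\{M,\ V(\bm x)+\omega\big(\psi_{m-1}(\bm x)^-\big)\big\}.
\end{equation}
We distinguish two classes:
\begin{itemize}
\item {\it Class F}: $\omega$ is of class $\mathcal K$ and $\Omega(r):=\int_0^r ds/\omega(s)$ is finite for all finite $r\ge0$;
\item {\it Class L}: $\omega=0$.
\end{itemize}
A trajectory that satisfies (\ref{eqn:new}) is called \emph{admissible}.
\end{definition}

Constraint (\ref{eqn:new}) is affine in $\bm u$ and continuous in $\bm x$, and it reads $\psi_m\ge0$ on $C$. For {\it Class L}, its right-hand side is locally Lipschitz. A convenient {\it Class F} function, of the type used in fixed-time stabilization \cite{Polyakov2012}, is
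\begin{equation}\label{eqn:omega}
\omega(s)=p(s^{1/2}+s^{3/2}),\quad \Omega(r)=\tfrac2p\arctan\sqrt r<\tfrac\pi p .
\end{equation}

\begin{assump}\label{asp:gain}
There is $\lambda>0$ such that $k\ge12m\lambda$ and $\beta_i(s)\le\lambda s$ for $0\le s\le M\lambda^{i-m-1}$, $1\le i\le m$.
\end{assump}

For $M=\infty$, this asks for a linear bound on $[0,\infty)$. For $M<\infty$, the ranges shrink to $\{0\}$ as $\lambda\to\infty$. The assumption then holds for all large $k$ whenever the $\beta_i$ are Lipschitz near $0$, which includes all powers $q_i\ge1$.

We use the scaled time $\theta=kt$, with a prime for $d/d\theta$, and put $\epsilon=\lambda/k$ and $y_j=k^j\psi_{m-j}$ for $0\le j\le m$. Then $V=\max_{j\ge1}y_j^-$ and
\begin{equation}\label{eqn:scaled}
y_j'+\gamma_j(y_j)=y_{j-1},\qquad 1\le j\le m,
\end{equation}
where $\gamma_j(s)=k^{j-1}\beta_{m-j+1}(s/k^j)$. Assumption \ref{asp:gain} gives
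\begin{equation}\label{eqn:gamma}
\epsilon\le\tfrac1{12m},\qquad \gamma_j(s)\le\epsilon s^+\ \text{ for all } s\le M\epsilon^{-j}.
\end{equation}
We write $V(\theta)$ for the value of $V$ at scaled time $\theta$.

\begin{lemma}\label{lem:reserve}
Under Assumption \ref{asp:gain}, consider an admissible trajectory with $V(a)\le M$ at some scaled time $a$.

(a) If $y_1(a)\ge0$, then $V(a+3m+1)=0$.

(b) If $M<\infty$ and $y_0\ge M$ on $[a,a+3m]$, then $V(a+3m)=0$.
\end{lemma}
\begin{proof}
Let $Z_{-1}=0$. For $0\le j\le m$ and $s\ge0$, let $Z_j=A_j-B_j$, where
\[
A_j(s)=e^{-\epsilon(1+s)}\frac{s^j}{j!},\qquad B_j(s)=\sum_{l<j}\frac{(1+s)^l}{l!}.
\]
We have $Z_j'=Z_{j-1}-\epsilon A_j$ and $Z_j^+\le A_j\le\epsilon^{-j}$. By (\ref{eqn:gamma}), for any finite $W\in[0,M]$ and $1\le i\le m$,
\begin{equation}\label{eqn:sub}
(WZ_j)'+\gamma_i(WZ_j)\le WZ_{j-1},\quad j\in\{i-1,i\}.
\end{equation}
At $s=3m$, we have $l/(1+s)\le1/3$ for $l\le m$. Summing a geometric series and using $e^{2/3}<2$, we get
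\[
B_j\le\frac{(1+s)^j}{2\,j!}\le\frac{e^{1/3}}2\,\frac{s^j}{j!}<e^{-1/3}\frac{s^j}{j!}\le A_j .
\]
Thus $Z_j(3m)>0$ for $0\le j\le m$.

(a) Let $W=V(\theta_0)$ be the minimum of $V$ on $[a,a+1]$. Since $W\le M$, constraint (\ref{eqn:new}) gives $y_0\ge W$ on this interval. Comparing $y_1(a+s)$ with $Wse^{-\epsilon s}$ by Lem. \ref{lem:comp}, we obtain
\[
y_1(a+1)\ge We^{-\epsilon}=WZ_0(0).
\]
Next, $y_1\ge0$ after $a$, all $y_j(\theta_0)$ with $j\ge1$ are at least $-W$, and $\gamma_j\le0$ on $(-\infty,0]$. Induction with Lem. \ref{lem:comp} therefore gives
\[
y_j(\theta)\ge-W\sum_{l\le j-2}\frac{(\theta-\theta_0)^l}{l!},\qquad\theta\ge\theta_0,\ j\ge2.
\]
Hence $y_j(a+1)\ge WZ_{j-1}(0)$ for all $j\ge1$. Starting from $y_0\ge0=WZ_{-1}$, another induction with (\ref{eqn:sub}) yields $y_j(a+1+s)\ge WZ_{j-1}(s)$ for $s\ge0$. The claim follows at $s=3m$.

(b) Here $y_0(a+s)\ge MZ_0(s)$ on $[0,3m]$, and $y_j(a)\ge-M\ge MZ_j(0)$ for $j\ge1$. Induction with (\ref{eqn:sub}) gives $y_j(a+s)\ge MZ_j(s)$ on $[0,3m]$, and we again take $s=3m$.
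\end{proof}

For $M<\infty$, we compare the convergence time with that of the control-free system
\begin{equation}\label{eqn:xi}
\dot\xi_{i-1}=\xi_i-\beta_i(\xi_{i-1}),\quad \xi_{i-1}(0)=\psi_{i-1}(\bm x(0)),
\end{equation}
where $1\le i\le m$ and $\xi_m\equiv M$. Its forward solution is unique by Lem. \ref{lem:comp}, and global because $s\beta_i(s)\ge0$. Let $T_M(\bm x(0))$ be the first time at which $\xi_0,\dots,\xi_{m-1}$ are all non-negative.

This time is finite. Indeed, suppose that $\xi_i\ge c>0$ eventually, and choose $c'>0$ with $\beta_i(c')\le c/2$. Then $\dot\xi_{i-1}\ge c/2$ at all late times at which $\xi_{i-1}\le c'$, so $\xi_{i-1}\ge c'$ eventually.

\begin{theorem}\label{thm:main}
Consider a {\it Class F} constraint under Assumption \ref{asp:gain}, with any $m\ge1$ and any $\bm x(0)$.

(i) If $M=\infty$, every admissible trajectory lies in $C$ for all
\[
t\ge\Omega\big(\psi_{m-1}(\bm x(0))^-\big)+\frac{3m+1}k .
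\]
With (\ref{eqn:omega}), this bound is less than $\pi/p+(3m+1)/k$.

(ii) If $M<\infty$, every admissible trajectory lies in $C$ for all
\[
t\ge T_M(\bm x(0))+\Omega\Big(\frac Mk\Big)+\frac{6m+2}k .
\]
No trajectory with $\psi_m\le M$ enters $C$ before $T_M(\bm x(0))$.
\end{theorem}
\begin{proof}
While $r=-\psi_{m-1}$ is positive, (\ref{eqn:psi}) and (\ref{eqn:new}) give $\dot r\le-\min\{M,\omega(r)\}$. Starting from a value $\bar r$, it therefore reaches zero within time
\begin{equation}\label{eqn:top}
\int_0^{\bar r}\frac{ds}{\min\{M,\omega(s)\}}\le\Omega(\bar r)+\frac{\bar r}M,
\end{equation}
and $\psi_{m-1}\ge0$ from then on. For $M=\infty$, Lem. \ref{lem:reserve}(a) and the invariance of $C$ now prove (i).

Let $M<\infty$. If $V>M$ held at all times $t\le T_M$, then $\psi_m\ge M$ at these times. Lem. \ref{lem:comp} would give $\psi_i\ge\xi_i$ for all $i$, and so $V=0$ at $t=T_M$, a contradiction. Hence $V(\theta_1)\le M$ for some $\theta_1\le kT_M$. At that moment $\psi_{m-1}^-\le M/k$. By (\ref{eqn:top}), $y_1\ge0$ from the scaled time
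\[
\theta_2=\theta_1+k\,\Omega(M/k)+1
\]
onward.

We claim that $V(\theta_3)\le M$ for some $\theta_3\in[\theta_2,\theta_2+3m]$. Otherwise, let $a$ be the last time in $[\theta_1,\theta_2]$ with $V(a)\le M$. Then $V>M$, and hence $y_0\ge M$, on $(a,a+3m]$. This contradicts Lem. \ref{lem:reserve}(b). Applying Lem. \ref{lem:reserve}(a) at $\theta_3$, we find that the trajectory is in $C$ by the scaled time $\theta_2+6m+1$, which gives the bound in (ii).

Finally, if $\psi_m\le M$, then Lem. \ref{lem:comp} gives $\psi_i\le\xi_i$ for all $i$. So $C$ is not reached before $T_M$.
\end{proof}

\begin{remark}
({\bf Comparison with Thm. \ref{thm:old}}) Both bounds are known at time $0$ and hold for all controllers. No parameter is changed along the trajectory or on arrival. The time $T_M$ corresponds to the discontinuous rule that demands $\psi_m\ge M$ everywhere outside $C$. Part (ii) shows that continuity costs only an additive term, which is independent of $\bm x(0)$ and tends to $0$ as $k\to\infty$.
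\end{remark}

\subsection{Feasibility under Control Bounds}

If $U=\mathbb R^d$ and $L_gL_f^{m-1}b$ never vanishes, then (\ref{eqn:new}) is feasible everywhere. For compact $U$, we use the margin
\[
\sigma(\bm x)=\max_{\bm u\in U}\psi_m(\bm x,\bm u),
\]
a high order analogue of the barrier authority in \cite{Gadginmath2026}. For $r>0$, put $r_0=r$, $r_i=-\beta_i(-r_{i-1})$ and
\[
D_r=\{\bm x:\psi_i(\bm x)>-r_i,\ 0\le i<m\}.
\]

\begin{theorem}\label{thm:feas}
Let $U$ be compact, $f,g$ globally Lipschitz, and $b$ a HOCBF. Let $D=D_r$ or $D=\mathbb R^n$, and suppose that $\sigma\ge M>0$ on $D\setminus C$. Then, for all $k$ and $\omega$, constraint (\ref{eqn:new}) is feasible throughout $D$. From each $\bm x(0)\in D$, admissible trajectories exist, and all of them remain in $D$. Suitable $r$ and $M$ exist if $\sigma>0$ on $\partial C$ and some $D_R$ is bounded.
\end{theorem}
\begin{proof}
The right-hand side of (\ref{eqn:new}) is zero on $C$ and at most $M$ elsewhere, which proves feasibility. Each $r_i$ is a continuous, strictly increasing function of $r$. So any $\bm x(0)\in D_r$ lies in a closed set $\{\psi_i\ge-r_i',\ i<m\}\subset D_r$ with $0<r'<r$. This set is invariant by Lem. \ref{lem:comp}, applied for $i=m,\dots,1$ with the constant function $z=-r_{i-1}'$.

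On the open set $D$, the velocities permitted by (\ref{eqn:new}) form an upper semicontinuous map with nonempty, compact, convex values. Such a differential inclusion has local solutions, and they are generated by measurable controls by Filippov's selection lemma \cite{Aubin1984}. They extend to $[0,\infty)$ because the velocities grow at most linearly and the solutions remain in a closed subset of $\mathbb R^n$ contained in $D$.

If the last claim failed, there would be points $\bm x_j\in D_{1/j}\setminus C$ with $\sigma(\bm x_j)<1/j$. A subsequence would converge to a point of $\partial C$ with $\sigma\le0$, a contradiction.
\end{proof}

The region $D$ does not depend on $k$. Therefore, reducing the additive term in Thm. \ref{thm:main}(ii) requires no additional control authority.

\subsection{Convergence Time for Linear Class $\mathcal K$ Functions}
\label{sec:linear}

We now take $\beta_i(s)=\lambda s$ for all $i$ and $M=\infty$, and call this the \emph{linear case}. Here $\lambda,k>0$ are arbitrary, and Assumption \ref{asp:gain} is not needed. Define
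\[
\eta(\theta)=k^me^{\lambda\theta/k}\,b(\bm x(\theta/k)).
\]
Then $\eta^{(i)}=k^{m-i}e^{\lambda\theta/k}\psi_i$ for $0\le i\le m$. For either class, an admissible trajectory therefore satisfies
\begin{equation}\label{eqn:eta}
\eta^{(m)}\ge v:=\max_{0\le i<m}\big(\eta^{(i)}\big)^- .
\end{equation}
Let $\tau_2=\pi/2$, and let $\tau_m=m-1+\frac\pi2\sqrt{m-1}$ for $m\ne2$. The next proof uses a polynomial prediction of the constraint, as in \cite{Breeden2021}, with a horizon that falls from infinity to zero in finite time.

\begin{lemma}\label{lem:horizon}
If (\ref{eqn:eta}) holds and $\eta^{(m-1)}(a)\ge0$, then $v(\theta)=0$ for all $\theta\ge a+\tau_m$.
\end{lemma}
\begin{proof}
The function $\eta^{(m-1)}$ is nondecreasing, so it is non-negative after $a$. Fix $1\le\nu\le m-1$, let $h=\eta^{(m-1-\nu)}$, and define
\[
G(s)=\frac{s^{\nu+1}/\nu!}{\sum_{l<\nu}(\nu-l)s^l/l!},\qquad J=\int_0^\infty\frac{ds}{1+G(s)}.
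\]
For $s>\nu$, the denominator of $G$ is at most
\[
\frac{s^\nu}{\nu!}\sum_{j\ge1}j\Big(\frac\nu s\Big)^j=\frac{s^\nu}{\nu!}\,\frac{\nu s}{(s-\nu)^2}.
\]
Hence $G(s)\ge(s-\nu)^2/\nu$ there, and $J\le\nu+\frac\pi2\sqrt\nu$. For $\nu=1$, we have $G(s)=s^2$ and $J=\pi/2$. In all cases $J\le\tau_m$.

On $(a,a+J)$, define $S(\theta)$ by $\int_S^\infty ds/(1+G(s))=\theta-a$. Then $S'=-1-G(S)$, and $S$ decreases from $\infty$ to $0$. Let
\[
P(\theta)=\sum_{l\le\nu}h^{(l)}(\theta)\frac{S(\theta)^l}{l!}.
\]
Differentiating, we get
\[
P'=\eta^{(m)}\frac{S^\nu}{\nu!}-\frac{G(S)}S\sum_{l\le\nu}l\,h^{(l)}\frac{S^l}{l!}.
\]
Since $h^{(l)}\ge-v$ for $l<\nu$, the definition of $G$ gives
\begin{align*}
P'+\frac{\nu G(S)}SP
&=\eta^{(m)}\frac{S^\nu}{\nu!}+\frac{G(S)}S\sum_{l<\nu}(\nu-l)h^{(l)}\frac{S^l}{l!}\\
&\ge\big(\eta^{(m)}-v\big)\frac{S^\nu}{\nu!}\ge0 .
\end{align*}
It follows that $PS^{-\nu}\exp(-\int_a^\theta\nu/S)$ is nondecreasing. Its limit as $\theta\downarrow a$ is $\eta^{(m-1)}(a)/\nu!\ge0$, so $P\ge0$. Letting $\theta\uparrow a+J$ gives $h(a+J)\ge0$. The argument also applies at every later starting time. Thus $h\ge0$ on $[a+\tau_m,\infty)$ for each $\nu$.
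\end{proof}

For system (\ref{eqn:chain}) in the linear case, $\|\bm x\|_k=\max_{i<m}k^{m-i}|\psi_i(\bm x)|$ is a norm, and $V$ is the distance to $C$ in this norm. In particular, the right-hand side of (\ref{eqn:new}) is $1$-Lipschitz on the half-space $H=\{\psi_{m-1}\ge0\}$. We compare it with all functions that share this property.

\begin{theorem}\label{thm:sharp}
Consider the linear case.

(i) For either class, an admissible trajectory with $\psi_{m-1}(\bm x(0))\ge0$ lies in $C$ for $t\ge\tau_m/k$. For {\it Class F}, every admissible trajectory lies in $C$ for $t\ge\Omega(\psi_{m-1}(\bm x(0))^-)+\tau_m/k$.

(ii) Consider (\ref{eqn:chain}) with $m\ge2$ and $U=\mathbb R$. Let $\tilde\rho$ be any function that vanishes on $C$ and is $1$-Lipschitz on $H$ for $\|\cdot\|_k$. Then some trajectory in $H$ satisfies $\psi_m\ge\tilde\rho$ and has $b<0$ at $t=0$ and at $t=(m-1)/k$. For $m=2$, some such trajectory has $b<0$ throughout $[0,\tau_2/k)$.
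\end{theorem}
\begin{proof}
Part (i) follows from Lem. \ref{lem:horizon} and (\ref{eqn:top}), whose derivation did not use Assumption \ref{asp:gain}.

In (ii), we have $\tilde\rho\le V$ on $H$ because $C\subset H$. It is therefore enough to find solutions of (\ref{eqn:eta}) with $\eta^{(m-1)}\ge0$. With $\nu=m-1$, take
\[
\eta(\theta)=\sum_{l>\nu}\frac{\theta^l}{l!}-\sum_{l<\nu}\frac{\theta^l}{l!}.
\]
Then $\eta(0)=-1$, $\eta^{(m-1)}=e^\theta-1\ge0$ and $\eta^{(m)}=e^\theta\ge v$. By an inequality of Ramanujan, proved in \cite{Szego1928}, the number $\vartheta$ defined by
\[
\frac{e^\nu}2=\sum_{l<\nu}\frac{\nu^l}{l!}+\vartheta\,\frac{\nu^\nu}{\nu!}
\]
lies in $(\frac13,\frac12)$ for each integer $\nu\ge1$. Hence $\eta(\nu)=(2\vartheta-1)\nu^\nu/\nu!<0$. For $m=2$, take $\eta=-\cos\theta$ on $[0,\pi/2]$ and $\eta=\theta-\pi/2$ afterwards.
\end{proof}

\subsection{Lipschitz Constraints and the Parity of the Relative Degree}

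Under a {\it Class L} constraint, $\psi_{m-1}$ may remain negative forever. For even $m$, the violations of $b\ge0$ are nevertheless confined to one short time window.

\begin{theorem}\label{thm:even}
Consider a {\it Class L} constraint in the linear case, with $m$ even. Along every admissible trajectory, any two times at which $b<0$ are less than $5m/k$ apart. In particular,
\[
b(\bm x(0))<0\ \Longrightarrow\ b(\bm x(t))\ge0\ \text{ for all }t\ge\frac{5m}k .
\]
If $m=2$ and $b(\bm x(0))<0$, then $\bm x(t)\in C$ for all $t\ge\pi/k$.
\end{theorem}
\begin{proof}
Let $\nu=m-1$. Suppose that $\eta(\theta_-)<0$ and $\eta(\theta_+)<0$, with $\theta_+-\theta_-\ge5m$, and put $a=\theta_+-2m$. Since $2\sqrt{m-1}\le m$, we have $\tau_m\le2m-1$. Lem. \ref{lem:horizon} then forces $\eta^{(\nu)}(a+1)<0$.

Let $W=v(\theta_0)$ be the minimum of $v$ on $[a,a+1]$. Integrating (\ref{eqn:eta}) over this interval gives $\eta^{(\nu)}(a)<-W$. As $\eta^{(\nu)}$ is nondecreasing, we also have $v\ge W$ on $[0,a]$. Therefore
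\begin{equation}\label{eqn:push}
\eta^{(m)}\ge W\quad\text{on }[0,a+1].
\end{equation}
Put $c_l=\eta^{(l)}(\theta_0)$, so that $c_l\ge-W$ for $l\le\nu$, and let
\[
s=\theta_+-\theta_0\in[2m-1,2m],\qquad r=\theta_0-\theta_-\ge3m .
\]

We first expand forward from $\theta_0$. Taylor's formula and $\eta^{(m)}\ge0$ give $\sum_{l\le\nu}c_ls^l/l!\le\eta(\theta_+)<0$. Since $\nu/s\le1/2$,
\[
\sum_{l\le\nu}c_l^+\frac{s^l}{l!}\le W\sum_{l\le\nu}\frac{s^l}{l!}\le2W\frac{s^\nu}{\nu!}.
\]
Multiplying by $(r/s)^\nu$ and using $r\ge s$, we obtain
\begin{equation}\label{eqn:positive}
\sum_{l\le\nu}c_l^+\frac{r^l}{l!}\le2W\frac{r^\nu}{\nu!}.
\end{equation}

We next expand backward from $\theta_0$. Because $m$ is even, the remainder enters with a plus sign:
\[
\eta(\theta_-)=\sum_{l\le\nu}c_l\frac{(-r)^l}{l!}
+\int_{\theta_-}^{\theta_0}\frac{(\theta-\theta_-)^\nu}{\nu!}\,\eta^{(m)}(\theta)\,d\theta .
\]
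By (\ref{eqn:push}), the integral is at least $Wr^m/m!$. By (\ref{eqn:positive}), the terms with odd $l$ sum to at least $-2Wr^\nu/\nu!$. The terms with even $l$ have $l<\nu$, so they sum to at least $-W\sum_{l<\nu}r^l/l!\ge-Wr^\nu/\nu!$. Thus
\[
\eta(\theta_-)\ge W\frac{r^\nu}{\nu!}\Big(\frac rm-3\Big)\ge0,
\]
a contradiction.

For $m=2$, we use Sturm's comparison argument. By (\ref{eqn:eta}), $\eta''+\eta\ge0$, so
\[
0\le\int_0^\pi(\eta''+\eta)\sin\theta\,d\theta=\eta(0)+\eta(\pi).
\]
If $\eta(0)<0$, then $\eta$ has a first zero in $(0,\pi)$. There $\eta'\ge0$, so the state is in $C$, and it remains in $C$.
\end{proof}

We now show that Thm. \ref{thm:even} has no counterpart for odd $m$, and that its deadline requires $b(\bm x(0))<0$. The obstruction extends beyond Lipschitz constraints to all those satisfying Osgood's condition \cite{Osgood1898}. The trajectories that we construct are Kneser solutions \cite{Kiguradze1993}, whose derivatives alternate in sign.

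\begin{theorem}\label{thm:odd}
Consider (\ref{eqn:chain}), with $0$ in the interior of $U$, and a constraint $u\ge\kappa(t,\bm x)$. Suppose that $\kappa(t,\bm x)\le\mu(\|\bm x\|_\infty)$ for all $t$ and all $\bm x$ in a fixed neighborhood of $0$, where $\mu$ is of class $\mathcal K$ and $\int_0^1ds/\mu(s)=\infty$.

(i) If $m$ is odd, some trajectory satisfies the constraint and has $b<0$ for all $t\ge0$.

(ii) For every $m$ and $T>0$, some trajectory satisfies the constraint on $[0,T]$ and has $b<0$ at time $T$.

In both cases, the state and the control can be taken arbitrarily small.
\end{theorem}
\begin{proof}
First, $\int_0^1ds/(\mu(s)+2s)=\infty$. This is clear if $\mu(s)\ge s$ near $0$. Otherwise, there are $s_j\to0$ with $\mu(s_j)<s_j$. Each interval $[s_j/2,s_j]$ then contributes at least $1/6$, and infinitely many of these intervals are disjoint.

Hence the solution of $\dot h_0=-\mu(h_0)-2h_0$, with $h_0(0)>0$ small, stays positive. It satisfies $h_0(t+s)\le e^{-2s}h_0(t)$ for $s\ge0$. Define $h_j(t)=\int_t^\infty h_{j-1}$. By induction, $0<h_j\le2^{-j}h_0$. The function $b=(-1)^mh_{m-1}$ has $b^{(m-1)}=-h_0$ and $\|\bm x\|_\infty=h_0$, so
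\[
u=\mu(h_0)+2h_0\ge\kappa(t,\bm x).
\]
This control lies in $U$ if $h_0(0)$ is small. For odd $m$, we have $b<0$ at all times, which proves both claims.

For even $m$, take $b(t)=h_{m-1}(t)-h_0(T)$ instead. The derivatives are unchanged, and $|b|\le h_0$ on $[0,T]$. So the constraint still holds there, while $b(T)\le-h_0(T)/2<0$.
\end{proof}

\begin{remark}
({\bf The dichotomy}) Consider (\ref{eqn:chain}) with $U=\mathbb R$, and constraints $u\ge\kappa(\bm x)$ with $\kappa$ locally Lipschitz and $\kappa(0)\le0$. By Thms. \ref{thm:even} and \ref{thm:odd}(i), there is such a constraint that forces every initially violating trajectory to reach $b\ge0$ if and only if $m$ is even. In that case, $\kappa$ can be chosen piecewise linear, and the recovery is permanent after any prescribed time. For $m\ge4$, Thm. \ref{thm:even} guarantees $b\ge0$, but it does not assert entry into $C$.
\end{remark}

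\begin{remark}
({\bf Necessity of the Class F condition}) By Thm. \ref{thm:odd}(ii), a deadline that is valid for all initial states near $0$ is impossible under Osgood's condition, for any $m$. Conversely, Thm. \ref{thm:main} provides such a deadline for every $\omega$ with a convergent integral, such as $\omega(s)=s\log^2(1/s)$ near $0$. So the integral condition in Def. \ref{def:new} is the exact threshold, and it is needed in only one of the $m$ variables.
\end{remark}

\subsection{Nonsingular HOCLBFs for STL Satisfaction}

Let $T=t_a$ for the formula $\mathcal G_{[t_a,t_b]}(b\ge0)$, and $T=t_b$ for $\mathcal F_{[t_a,t_b]}(b\ge0)$, and assume $T>0$. The formula holds if $b\ge0$ from time $T$ onward. Each of the following choices therefore guarantees it for all admissible trajectories:
\begin{itemize}
\item the linear case with (\ref{eqn:omega}) and $\pi/p+\tau_m/k\le T$, for any $\bm x(0)$;
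\item the linear case with {\it Class L}, even $m$ and $k\ge5m/T$, if $b(\bm x(0))<0$ or $\bm x(0)\in C$;
\item {\it Class F} with $M<\infty$, locally Lipschitz $\beta_i$ and $k$ large enough, if $T_M(\bm x(0))<T$.
\end{itemize}
All parameters are fixed offline. For a conjunction of atomic formulae, one constraint per formula is added to the QP. Their joint feasibility is a separate requirement that Thm. \ref{thm:feas} does not address.

\section{Case Study}
\label{sec:case}

We treat two vehicle models analytically. In both, $b$ is the signed distance past a line that the vehicle must cross and then stay beyond.

\subsection{Bounded Controls}

Let $\ddot b=-c\dot b+u$, with $c>0$ and $|u|\le u_{max}$. Then
\[
\psi_2=u-(c-\beta_1'(b))\,\dot b+\beta_2(\psi_1).
\]
If $\beta_1$ is a fractional power, this tends to $-\infty$ as $b\uparrow0$ with $\dot b<0$ fixed. So Thm. \ref{thm:old} does not apply. Instead, choose $0<\bar v<u_{max}/c$ and
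\[
\beta_1(s)=\bar v\tanh\frac{cs}{2\bar v},\qquad \beta_2(s)=\max\Big\{cs,\frac{cs}2\Big\}.
\]
Since $c-\beta_1'\in[c/2,c]$, we have $\beta_2(\psi_1)\ge(c-\beta_1'(b))\psi_1$. Substituting $\dot b=\psi_1-\beta_1(b)$ gives
\[
\psi_2\ge u+(c-\beta_1'(b))\beta_1(b)\ge u-c\bar v .
\]
Thus Thm. \ref{thm:feas} applies with $D=\mathbb R^2$ and $M=u_{max}-c\bar v$. Assumption \ref{asp:gain} holds with $\lambda=c$ and $k\ge24c$. For $\omega(s)=2\sqrt{Mks}$, we have $\Omega(M/k)=1/k$. The constraint is then feasible at every state, and every admissible trajectory is in $C$ after time $T_M(\bm x(0))+15/k$.

\subsection{A Piecewise Linear Fixed-time Constraint}

Let $\ddot b=u$ with $U=\mathbb R$, and consider $\mathcal G_{[5,6]}(b\ge0)$. For any $\lambda>0$, the {\it Class L} constraint is
\[
u\ge-2\lambda\dot b-\lambda^2b+\max\{0,\,-k^2b,\,-k(\dot b+\lambda b)\}.
\]
With $k=\pi/5$, Thm. \ref{thm:even} guarantees the formula from every initial position $b<0$ and every initial velocity.

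If the input is the jerk, then $m=3$. Consider any constraint $u\ge\kappa(\bm x)$ with $\kappa(\bm x)\le L\|\bm x\|_\infty$ and $L\ge1$. The trajectory $b=-e^{-Lt}$ has $u=L\|\bm x\|_\infty$, so it satisfies the constraint but never crosses the line. A {\it Class F} constraint restores the guarantee: in the linear case, (\ref{eqn:omega}) with $p=k=1.5$ gives $\pi/p+\tau_3/k<5$.

\section{Conclusion}
\label{sec:conc}

We replaced the nested fractional powers of HOCLBFs with one continuous term that vanishes on the safe set. For any relative degree, this gives fixed-time convergence when the class $\mathcal K$ functions are linearly bounded and enough control is available. With locally Lipschitz class $\mathcal K$ functions and a finite control margin, it gives convergence in nearly the minimum time allowed by that margin. For integrator chains with unbounded controls, a Lipschitz constraint that permits rest on the boundary can force recovery from every initial violation exactly when the relative degree is even. The exact worst-case time for $m\ge3$ and the joint feasibility of several constraints remain open.

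\end{document}
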